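# A SHORT PROOF OF THE POLYNOMIAL RATE OF FALSE SELECTION UNDER HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection of the best of finitely many independently simulated systems by comparing sample averages. The means are finite, the smallest is unique, and both tails of system $i$ are regularly varying with index $-\nu_i$. A theorem of Broadie, Han and Zeevi (2007) states that if each system receives a fixed positive fraction of the budget $n$, then the probability of false selection is $n^{1-\min_i\nu_i+o(1)}$. Their proof rests on Nagaev's large deviation theorem. We give a self-contained proof in which each of the two bounds comes from Markov's inequality. It uses no truncation, no exponential moments and no probabilistic limit theorem, and it treats finite and infinite variance by the same argument.

## 1 INTRODUCTION

Consider $k\ge 2$ systems whose outputs $X^{(1)},\ldots,X^{(k)}$ have finite means $\mu_1<\mu_2\le\cdots\le\mu_k$. A budget of $n$ samples is divided according to a fixed vector $\alpha=(\alpha_1,\ldots,\alpha_k)$ with positive entries summing to one. System $i$ receives $n_i=\lfloor\alpha_i n\rfloor$ samples $X^{(i)}_1,\ldots,X^{(i)}_{n_i}$, each distributed as $X^{(i)}$. All samples are independent, and $n$ is large enough that every $n_i\ge1$. Write $\bar X^{(i)}$ for the average of the samples from system $i$. The system with the smallest average is selected, and the event of false selection is

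$$FS_n(\alpha)=\bigcup_{i=2}^k\{\bar X^{(1)}>\bar X^{(i)}\}.$$

The speed at which $\mathbb P\{FS_n(\alpha)\}$ tends to zero depends on the tails. For light tails it is exponential under suitable conditions (Dai 1996), and Glynn and Juneja (2004) optimize the exponent over $\alpha$. For regularly varying tails, Broadie, Han and Zeevi (2007) found a polynomial rate whose exponent is set by the heaviest tail and does not involve $\alpha$. Blanchet, Liu and Zwart (2008) later obtained sharp estimates and used them to compare allocations.

This paper asks how little is needed to prove the theorem of Broadie, Han and Zeevi. The main point is that if a random walk has negative drift and its steps have a finite $p$th moment, $p>1$, then the $p$th moment of its *positive part* grows at most linearly. This follows from the sign of one derivative, and it gives the upper bound. The lower bound needs only first moments.

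## 2 REVIEW OF RELATED ARGUMENTS

In this section $S_m$ is a sum of $m$ independent copies of a random variable $X$ with mean zero, and $\epsilon>0$ is fixed. The harder half of the theorem is the upper bound. It reduces to the classical estimate (see Baum and Katz 1965)

$$\mathbb P\{S_m>\epsilon m\}=O(m^{1-p})\qquad\text{if } p>1 \text{ and } \mathbb E|X|^p<\infty. \tag{1}$$

No result quoted in this section is used in our proof.

### 2.1 SHARP ASYMPTOTICS

Broadie, Han and Zeevi (2007) use a theorem from Nagaev (1979), which gives $\mathbb P\{S_m>\epsilon m\}\sim m\,\mathbb P\{X>\epsilon m\}$, together with the central limit theorem. The version they quote requires a tail index above 2, although their own statement has no such restriction. Sharp results covering smaller indices exist; see Denisov, Dieker and Shneer (2008). Any of these contains the difficulty of the problem, and gives more precision than the logarithmic scale calls for.

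### 2.2 TRUNCATION

The shortest earlier route known to us is truncation, as in Fuk and Nagaev (1971). For $y,\lambda>0$,

$$\mathbb P\{S_m>\epsilon m\}\le m\,\mathbb P\{X>y\}+e^{-\lambda\epsilon m}\big(\mathbb E\,e^{\lambda\min(X,y)}\big)^m .$$

One must then estimate the truncated moment generating function, choose $y$ and $\lambda$ as functions of $m$, and check that the second term is negligible. Pinelis (2021) gives a short truncation argument for symmetric laws with power-like densities and tail index below 2. For logarithmic asymptotics of heavy-tailed sums, see also Hu and Nyrhinen (2004) and Zapata (2026).

Markov's inequality applied to $|S_m|^p$ does not replace this work. For $p>2$ and nondegenerate $X$ we have $\mathbb E|S_m|^p\ge(m\,\mathbb EX^2)^{p/2}$, so the resulting bound is no better than order $m^{-p/2}$, which is weaker than (1).

### 2.3 DRIFT INEQUALITIES

The loss just described comes from fluctuations of size $\sqrt m$, and these are removed by subtracting half of the threshold before taking moments. Write $x_+=\max(x,0)$ and $x_+^p=(x_+)^p$. Lemma 1 below gives

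$$\mathbb E\,(S_m-\epsilon m/2)_+^p=O(m),$$

and Markov's inequality then yields (1) for all $p>1$ at once. There is no splitting of the summands, and no parameter to tune as $m$ grows.

The idea behind Lemma 1 comes from queueing theory. Following a power of a walk with negative drift step by step goes back to Kiefer and Wolfowitz (1956), and it is a standard Foster–Lyapunov technique; see Jarner and Roberts (2002) and, for related moment bounds, Pemantle and Rosenthal (1999). Lemma 2, used for the lower bound, is a version of the familiar one-big-jump argument; compare the inequality for symmetric summands in Feller (1971, Section V.5). We claim neither idea as new. Our contribution is the short proof obtained by using them in place of the tools of Sections 2.1 and 2.2, which we have not found in the literature.

## 3 FALSE SELECTION WITH REGULARLY VARYING TAILS

**Definition 1.** *A positive measurable function $h$ on $(0,\infty)$ belongs to $\mathscr R_{-\nu}$, the class of **regularly varying** functions of index $-\nu$, when $h(tx)/h(x)\to t^{-\nu}$ as $x\to\infty$ for every $t>0$.*

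### 3.1 THE MAIN RESULT

**Theorem 1** (Broadie, Han and Zeevi 2007). *In the setting of Section 1, suppose that $\mathbb P\{X^{(i)}>x\}$ and $\mathbb P\{-X^{(i)}>x\}$ belong to $\mathscr R_{-\nu_i}$ for $i=1,\ldots,k$, and put $\nu=\min_i\nu_i$. Then, for every allocation $\alpha$ with positive entries,*

$$\lim_{n\to\infty}\frac{\log\mathbb P\{FS_n(\alpha)\}}{\log n}=-(\nu-1).$$

*Proof.* The proof is in the Appendix. □

Finiteness of the means forces $\nu\ge1$. For $\nu>1$ the conclusion is exactly the original one, $\log\mathbb P\{FS_n(\alpha)\}\sim-\min_i\{\nu_i-1\}\log n$. Writing it as a limit also gives it a meaning at $\nu=1$, and the proof covers that case. Regular variation is used only to show that both tails of system $i$ are $x^{-\nu_i+o(1)}$, so the theorem holds under that weaker assumption as well.

**Example: $t$-distributions.** Let $X^{(i)}-\mu_i$ have a $t$-distribution with $\nu_i>1$ degrees of freedom. Both tails are asymptotic to a constant times $x^{-\nu_i}$, so Theorem 1 applies. Degrees of freedom $(3,4,5,6,7)$ give $\mathbb P\{FS_n(\alpha)\}=n^{-2+o(1)}$. Replacing the 3 by $3/2$ gives $n^{-1/2+o(1)}$. In this second case one variance is infinite, and the finite-variance form of Nagaev's theorem does not apply.

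## 4 CONCLUSIONS

Under the assumptions of Theorem 1, the exponent $\nu-1$ has an elementary explanation from each side. False selection can be caused by any one of order $n$ samples being of size of order $n$, which gives the lower bound $n^{1-\nu+o(1)}$. For $1<p<\nu$, each sample adds at most a constant to a $p$th moment that is compared with a threshold of order $n^p$, which gives the upper bound $O(n^{1-p})$. The argument does not identify the prefactor, for which sharp asymptotics remain the appropriate tool.

## A APPENDIX

We first prove one inequality for each bound.

**Lemma 1.** *Let $p>1$, and let $Y,Y_1,Y_2,\ldots$ be i.i.d. with $\mathbb E|Y|^p<\infty$ and $\mathbb EY<0$. There is a constant $b>0$ such that*

$$\mathbb E\,(Y_1+\cdots+Y_m)_+^p\le b^p\,m\qquad\text{for all } m\ge1.$$

*Proof.* Let $\varphi(t)=\mathbb E(1+tY)_+^p$. For $|t|\le1$, the derivative $pY(1+tY)_+^{p-1}$ of the integrand is dominated by the integrable variable $p(1+|Y|)^p$. Hence $\varphi'(0)=p\,\mathbb EY<0$. Since $\varphi(0)=1$, there is $b>0$ with $\varphi\le1$ on $(0,1/b]$. For any real $s$, put $u=\max(s,b)$. Then

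$$\mathbb E(s+Y)_+^p\le\mathbb E(u+Y)_+^p=u^p\varphi(1/u)\le u^p\le s_+^p+b^p .$$

Conditioning on $s=Y_1+\cdots+Y_{m-1}$ shows that each new summand raises the moment by at most $b^p$. The empty sum has moment zero. □

**Lemma 2.** *Let $K>0$, and let $Z_1,\ldots,Z_m$ be independent with $\sum_j\mathbb E|Z_j|\le K/2$. Then*

$$\mathbb P\{Z_1+\cdots+Z_m>0\}\ge\frac12\sum_{j=1}^m\mathbb P\{Z_j>K\}.$$

*Proof.* The events $A_j=\{Z_j>K\ge\sum_{l\ne j}|Z_l|\}$ are disjoint, and the sum is positive on each of them. By independence and Markov's inequality, $\mathbb P(A_j)\ge\frac12\mathbb P\{Z_j>K\}$. □

### Proof of Theorem 1

Let $h$ be either tail of $X^{(i)}$. By Definition 1, $\log h(2^{j+1})-\log h(2^j)\to-\nu_i\log2$. Averaging over $j$, and using the monotonicity of $h$ between powers of 2, gives

$$h(x)=x^{-\nu_i+o(1)}\qquad\text{as } x\to\infty. \tag{2}$$

Hence $\mathbb E|X^{(i)}|^p=\int_0^\infty px^{p-1}\mathbb P\{|X^{(i)}|>x\}\,dx$ is finite for $0<p<\nu_i$ and infinite for $p>\nu_i$. In particular $\nu\ge1$.

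**Step 1 (lower bound).** Choose $i\ge2$ with $\min(\nu_1,\nu_i)=\nu$, and put $K=2\,\mathbb E|X^{(1)}|+2\,\mathbb E|X^{(i)}|$. The difference $\bar X^{(1)}-\bar X^{(i)}$ is the sum of the independent variables $X^{(1)}_j/n_1$, $j\le n_1$, and $-X^{(i)}_j/n_i$, $j\le n_i$. Their absolute first moments add up to $K/2$. By Lemma 2 and (2), and since $n_1$ and $n_i$ are of order $n$,

$$\mathbb P\{FS_n(\alpha)\}\ge\frac{n_1}{2}\,\mathbb P\{X^{(1)}>Kn_1\}+\frac{n_i}{2}\,\mathbb P\{-X^{(i)}>Kn_i\}=n^{1-\nu+o(1)}.$$

If $\nu=1$, this and $\mathbb P\{FS_n(\alpha)\}\le1$ prove the theorem.

**Step 2 (upper bound).** Suppose $\nu>1$, and fix $p\in(1,\nu)$. Put $\delta=(\mu_2-\mu_1)/4$ and

$$Y^{(1)}_j=X^{(1)}_j-\mu_1-\delta,\qquad Y^{(i)}_j=\mu_i-X^{(i)}_j-\delta\quad(i\ge2).$$

These variables have mean $-\delta$ and finite $p$th moments, so Lemma 1 provides a constant $b_i$ for each system. If $\sum_{j\le n_i}Y^{(i)}_j\le\delta n_i$ for all $i$, then

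$$\bar X^{(1)}\le\mu_1+2\delta\le\mu_i-2\delta\le\bar X^{(i)}\qquad\text{for all } i\ge2,$$

and there is no false selection. By the union bound, Markov's inequality and Lemma 1,

$$\mathbb P\{FS_n(\alpha)\}\le\sum_{i=1}^k\mathbb P\Big\{\sum_{j\le n_i}Y^{(i)}_j>\delta n_i\Big\}\le\sum_{i=1}^k\frac{b_i^p\,n_i}{(\delta n_i)^p}=O(n^{1-p}).$$

Thus $\limsup_n\log\mathbb P\{FS_n(\alpha)\}/\log n\le1-p$. Letting $p\uparrow\nu$ matches the bound of Step 1. □

## B REFERENCES

Baum, L.E., and M. Katz. 1965. Convergence rates in the law of large numbers. *Transactions of the American Mathematical Society* 120: 108–123.

Blanchet, J., J. Liu, and B. Zwart. 2008. Large deviations perspective on ordinal optimization of heavy-tailed systems. *Proceedings of the 2008 Winter Simulation Conference*, 489–494.

Broadie, M., M. Han, and A. Zeevi. 2007. Implications of heavy tails on simulation-based ordinal optimization. *Proceedings of the 2007 Winter Simulation Conference*.

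Dai, L. 1996. Convergence properties of ordinal comparison in the simulation of discrete event dynamic systems. *Journal of Optimization Theory and Applications* 91: 363–388.

Denisov, D., A.B. Dieker, and V. Shneer. 2008. Large deviations for random walks under subexponentiality: the big-jump domain. *Annals of Probability* 36: 1946–1991.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Fuk, D.Kh., and S.V. Nagaev. 1971. Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications* 16: 643–660.

Glynn, P., and S. Juneja. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

Hu, Y., and H. Nyrhinen. 2004. Large deviations view points for heavy-tailed random walks. *Journal of Theoretical Probability* 17: 761–768.

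Jarner, S.F., and G.O. Roberts. 2002. Polynomial convergence rates of Markov chains. *Annals of Applied Probability* 12: 224–247.

Kiefer, J., and J. Wolfowitz. 1956. On the characteristics of the general queueing process, with applications to random walk. *Annals of Mathematical Statistics* 27: 147–161.

Nagaev, S.V. 1979. Large deviations of sums of independent random variables. *Annals of Probability* 7: 745–789.

Pemantle, R., and J.S. Rosenthal. 1999. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Processes and Their Applications* 82: 143–155.

Pinelis, I. 2021. Large deviations of sums mainly due to just one summand. arXiv:2110.14741.

Zapata, J.M. 2026. Logarithmic large deviations for heavy-tailed randomly stopped sums. arXiv:2606.16487.
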